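\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Convergence of Autonomy-Aware Clustering:\\ A Short Proof by Descent and Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In autonomy-aware clustering, an entity may ignore the cluster prescribed to it and join another at random. Srivastava, Basiri and Salapaka approach this problem by deterministic annealing. Their main theorem states that the inner loop converges to a stationary point under two hypotheses on the cluster masses, and that adaptive step sizes restore convergence otherwise. We give a short proof that treats both cases together and assumes only that the update is defined. One use of Jensen's inequality, as in the EM algorithm, shows that the gradient tends to zero, with no Hessian and no line search. The iterates then have a single limit because there are only countably many stationary points. We prove this by reading off the constant term of a determinant, in place of the {\L}ojasiewicz inequality or Ax's transcendence theorem, on which related results rely.
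\end{abstract}

\section{Introduction}

Clustering summarizes entities $x_1,\dots,x_N\in\mathbb{R}^d$, with weights $\rho(i)\ge0$ summing to one, by representatives $y_1,\dots,y_K\in\mathbb{R}^d$. In the autonomy-aware model of \citet{SBS}, an entity $i$ that is sent to cluster $j$ ends up in cluster $\ell$ with probability $p(\ell|j,i)$. The planner chooses representatives and prescriptions $j(i)$ to solve
\begin{equation}\tag{P}\label{eq:P}
\min_{\{y_\ell\},\,\{j(i)\}}\ \sum_{i=1}^N\rho(i)\sum_{\ell=1}^K p(\ell|j(i),i)\,\|y_\ell-x_i\|^2 .
\end{equation}
Deterministic annealing (DA) replaces (\ref{eq:P}) by the minimization of a smooth free energy $F$ that depends on a parameter $\beta$. An outer loop raises $\beta$, and an inner loop runs a fixed-point iteration at each value.

Theorem~1 of \citet{SBS} identifies the inner loop with preconditioned gradient descent on $F$. It asserts convergence to a stationary point when (i) the cluster masses stay bounded away from zero and (ii) no mass grows fourfold along the segment between consecutive iterates. When these hypotheses fail, it asserts that gradient descent with suitable adaptive steps converges. Their proof computes the Hessian of $F$, bounds a generalized eigenvalue along each segment, and applies Taylor's formula. A second Taylor estimate shows that Armijo's line search terminates. The argument goes as far as $\nabla F\to0$ in the first case and descent in the second. It does not exclude iterates that drift forever along a continuum of stationary points.

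Our proof has two stages. The first replaces both Taylor estimates, and the Hessian behind them, by a single application of Jensen's inequality. This stage alone covers what the original argument sets out to show, and it makes (i) and (ii) unnecessary. The second stage excludes drifting by showing that the stationary set is countable. Apart from calculus and basic field theory, its only input is the textbook theorem of Newton and Puiseux on fractional power series.

\section{Related Work}

DA and its phase transitions are surveyed by \citet{Rose}. When $p(\ell|j,i)$ does not depend on $i$, the inner loop is the soft topographic vector quantization of \citet{BGO}, who treat it as an Expectation-Maximization (EM) algorithm. The use of Jensen's inequality to prove that EM is monotone goes back to \citet{DLR}, and its form as a preconditioned gradient method is in \citet{XJ}. Our first stage adapts these classical ideas. For entities without autonomy, \citet{FUA} obtain sufficient decrease and convergence of the whole sequence, so that special case of our Theorem~\ref{thm:main}(a) is known.

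There are two established ways to pass from descent to a single limit. One uses the {\L}ojasiewicz gradient inequality for analytic functions \citep{AMA}, as \citet{YT} do for mean shift. The other uses the connectedness of the limit set of a bounded sequence with vanishing steps \citep{Ost}. \citet{Wu} applies this to EM under the assumption that the stationary points are discrete. For Gaussian mixture densities, finiteness of the critical set was recently proved by \citet{Wang} in the homoscedastic case, using the functional transcendence theorem of \citet{Ax}, and by \citet{AR} and \citet{Okuno} in general. We follow the second way, and we owe to this line of work the idea of ruling out a continuum of stationary points by transcendence.

Convergence needs only countability. The statement we use, Lemma~\ref{lem:count}, can be deduced from \citet[Theorem~1.2 and Remark~3.4]{Kirby}, whose proof rests on Ax's theorem. The device of counting nonsingular solutions of exponential systems appears there as well. Our contribution is to verify nonsingularity directly, by the monomial computation behind Jacobi's residue formula \citep[see][Lemma~3.12]{Xin}. Quoting {\L}ojasiewicz or Ax would also give a brief ending, but it would leave the main difficulty inside the quoted theorem. None of the results in this section is assumed below.

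\section{Problem Formulation and Convergence Results}

As in the theorems of \citet{SBS}, the cost is squared Euclidean, $0<\beta<\infty$, and the probabilities $p(\ell|j,i)$ do not depend on $Y=(y_1,\dots,y_K)\in\mathbb{R}^{Kd}$. The average cost of prescribing $j$ to $i$, and the Gibbs policy, are
\begin{equation}\label{eq:gibbs}
d_{ij}(Y)=\sum_{\ell}p(\ell|j,i)\,\|y_\ell-x_i\|^2,
\qquad
\pi_Y(j|i)=\frac{e^{-\beta d_{ij}(Y)}}{\sum_{j'}e^{-\beta d_{ij'}(Y)}} .
\end{equation}
The free energy is
\begin{equation}\label{eq:F}
F(Y)=-\frac1\beta\sum_{i=1}^N\rho(i)\log\sum_{j=1}^K e^{-\beta d_{ij}(Y)}\ \ge\ -\frac{\log K}{\beta}.
\end{equation}
The weight that entity $i$ places on cluster $\ell$, and the mass of that cluster, are
\[
w_{i\ell}(Y)=\rho(i)\sum_j\pi_Y(j|i)\,p(\ell|j,i),
\qquad
m_\ell(Y)=\sum_i w_{i\ell}(Y).
\]
The masses sum to one. Put $\hat P_Y=\operatorname{diag}(m_1(Y),\dots,m_K(Y))\otimes I_d$. The inner loop moves each representative to its weighted centroid:
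\begin{equation}\label{eq:fp}
y_\ell(t+1)=\frac{1}{m_\ell(Y(t))}\sum_i w_{i\ell}(Y(t))\,x_i .
\end{equation}

\begin{theorem}[{\bf Inner-Loop Convergence}]\label{thm:main}
Let $Y(0)\in\mathbb{R}^{Kd}$ be arbitrary.
\begin{enumerate}
\item[(a)] Suppose that $m_\ell(Y(0))>0$ for all $\ell$, so that the first update is defined. Then (\ref{eq:fp}) is defined for all $t$ and coincides with
\[
Y(t+1)=Y(t)-\tfrac12\hat P_{Y(t)}^{-1}\nabla F(Y(t)),
\]
and the sequence $Y(t)$ converges to a stationary point of $F$.
\item[(b)] With no assumption on the masses, the sequence $Y(t+1)=Y(t)-\sigma_t\nabla F(Y(t))$ converges to a stationary point of $F$ for the adaptive steps $\sigma_t=1/(2\max_\ell m_\ell(Y(t)))$, and also for the constant steps $\sigma_t=1/2$.
\end{enumerate}
In every case, $\sum_{t\ge0}\|\nabla F(Y(t))\|^2\le4\big(F(Y(0))+\beta^{-1}\log K\big)$.
\end{theorem}
\noindent\textbf{Proof:} See Appendix~\ref{app:conv}.

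\medskip
\noindent\textbf{Remark.} Hypothesis (i) implies the assumption in (a), so this contains Theorem~1 of \citet{SBS}. Hypothesis (ii) is a real restriction. Take one entity at $0\in\mathbb{R}$, no autonomy, $K=2$ and $Y(0)=(0,1)$. One update raises the second mass from $1/(1+e^{\beta})$ to $1/2$, which violates (ii) once $\beta\ge\log7$.

\medskip
At a stationary point, the exponents $-\beta d_{ij}(Y)$ are rational functions of their own exponentials. The next lemma shows that this can happen only countably often. Here ``countable'' includes finite.

\begin{lemma}[{\bf Counting}]\label{lem:count}
Let $\Bbbk\subset\mathbb{R}$ be a countable field. Only countably many $u\in\mathbb{R}^n$ satisfy $u_1,\dots,u_n\in\Bbbk(e^{u_1},\dots,e^{u_n})$.
\end{lemma}
\noindent\textbf{Proof:} See Appendix~\ref{app:count}.

\medskip
The Hessian is not needed for convergence, but it locates the phase transitions of the outer loop. The identity behind our descent estimate also gives a quick derivation of Theorem~2 of \citet{SBS}. Let $v_{ij}\in\mathbb{R}^{Kd}$ have blocks $p(\ell|j,i)(y_\ell-x_i)$ for $1\le\ell\le K$. Their matrix $\Delta$ is then $\sum_i\rho(i)\operatorname{Cov}_{j\sim\pi_Y(\cdot|i)}(v_{ij})$.

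\begin{theorem}[{\bf Phase Transitions}]\label{thm:phase}
Let $Y$ be a stationary point at parameter $\beta$ with positive masses, and let $\lambda$ be the largest eigenvalue of $\hat P_Y^{-1/2}\Delta\hat P_Y^{-1/2}$. Then $Y$ is a strict local minimum if $2\beta\lambda<1$, and is not a local minimum if $2\beta\lambda>1$. The critical value is thus given by $\beta_{\mathrm{cr}}=1/(2\lambda)$, with $\lambda$ evaluated at the transition.
\end{theorem}
\noindent\textbf{Proof:} See Appendix~\ref{app:phase}.

\medskip
We do not address their Theorem~3 on sensitivity to $\beta$, or their learning algorithms.

\begin{thebibliography}{99}

\bibitem[Absil et~al.(2005)]{AMA}
P.-A. Absil, R.~Mahony, and B.~Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.}, 16(2):531--547, 2005.

\bibitem[Am\'endola and Rodriguez(2026)]{AR}
C.~Am\'endola and J.~I. Rodriguez. A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite. arXiv:2608.28558, 2026.

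\bibitem[Ax(1971)]{Ax}
J.~Ax. On Schanuel's conjectures. \emph{Ann. of Math.}, 93:252--268, 1971.

\bibitem[Burger et~al.(1997)]{BGO}
M.~Burger, T.~Graepel, and K.~Obermayer. An annealed self-organizing map for source channel coding. In \emph{Advances in Neural Information Processing Systems}, pp.~430--436, 1997.

\bibitem[Dempster et~al.(1977)]{DLR}
A.~P. Dempster, N.~M. Laird, and D.~B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. \emph{J. Roy. Statist. Soc. B}, 39(1):1--38, 1977.

\bibitem[Felix Arredondo et~al.(2026)]{FUA}
F.~de~J. Felix Arredondo, M.~A. Ucan Puc, and C.~Astengo Nouguez. K-means as the zero-temperature limit of normalized RBF assignments: rates, trajectories, and exact recovery with Entmax. arXiv:2603.04625, 2026.

\bibitem[Kirby(2010)]{Kirby}
J.~Kirby. Exponential algebraicity in exponential fields. \emph{Bull. London Math. Soc.}, 42:879--890, 2010. Numbering as in arXiv:0810.4285.

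\bibitem[Okuno(2026)]{Okuno}
A.~Okuno. Unconditional finiteness of the number of critical points of Gaussian mixture densities. arXiv:2608.30334, 2026.

\bibitem[Ostrowski(1966)]{Ost}
A.~M. Ostrowski. \emph{Solution of Equations and Systems of Equations}. Academic Press, 2nd edition, 1966.

\bibitem[Rose(1998)]{Rose}
K.~Rose. Deterministic annealing for clustering, compression, classification, regression, and related optimization problems. \emph{Proc. IEEE}, 86(11):2210--2239, 1998.

\bibitem[Srivastava et~al.(2025)]{SBS}
A.~Srivastava, S.~Basiri, and S.~Salapaka. Autonomy-aware clustering: when local decisions supersede global prescriptions. arXiv:2509.25775, 2025.

\bibitem[Walker(1950)]{Walker}
R.~J. Walker. \emph{Algebraic Curves}. Princeton University Press, 1950.

\bibitem[Wang(2026)]{Wang}
Wang. Work on the critical points of homoscedastic Gaussian mixtures, 2026. Cited through Am\'endola and Rodriguez (2026) and Okuno (2026).

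\bibitem[Wu(1983)]{Wu}
C.~F.~J. Wu. On the convergence properties of the EM algorithm. \emph{Ann. Statist.}, 11(1):95--103, 1983.

\bibitem[Xin(2005)]{Xin}
G.~Xin. A residue theorem for Malcev--Neumann series. \emph{Adv. in Appl. Math.}, 35:271--293, 2005. Numbering as in arXiv:math/0409190.

\bibitem[Xu and Jordan(1996)]{XJ}
L.~Xu and M.~I. Jordan. On convergence properties of the EM algorithm for Gaussian mixtures. \emph{Neural Computation}, 8(1):129--151, 1996.

\bibitem[Yamasaki and Tanaka(2023)]{YT}
R.~Yamasaki and T.~Tanaka. Convergence analysis of mean shift. arXiv:2305.08463, 2023.

\end{thebibliography}

\appendix

\section{Convergence Proof}\label{app:conv}

Discard entities of weight zero. Since $\pi_Y>0$, each mass $m_\ell$ is either positive everywhere or identically zero. The latter can occur only in (b). In that case $y_\ell$ appears in no $d_{ij}$ and never moves, so we delete it from $Y$, while $j$ still ranges over all $K$ prescriptions. We may therefore assume that all masses are positive everywhere.

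\subsection{The gradient tends to zero}

Differentiating (\ref{eq:F}) with respect to $y_\ell$ gives
\begin{equation}\label{eq:grad}
\nabla_\ell F=2\sum_i w_{i\ell}\,(y_\ell-x_i).
\end{equation}
Consider the update
\begin{equation}\label{eq:step}
y_\ell^+=y_\ell-\frac{\nabla_\ell F}{2\alpha_\ell}
=\Big(1-\frac{m_\ell}{\alpha_\ell}\Big)y_\ell+\sum_i\frac{w_{i\ell}}{\alpha_\ell}\,x_i,
\qquad m_\ell\le\alpha_\ell\le1,
\end{equation}
with all quantities evaluated at $Y$. For $\alpha_\ell=m_\ell$ this is (\ref{eq:fp}), which proves the equivalence in (a). The choices $\alpha_\ell=\max_{\ell'}m_{\ell'}$ and $\alpha_\ell=1$ give the two iterations in (b). So it suffices to study (\ref{eq:step}).

For a displacement $\Psi=(\psi_\ell)$, put
\begin{equation}\label{eq:h}
h_{ij}=d_{ij}(Y+\Psi)-d_{ij}(Y)=\sum_\ell p(\ell|j,i)\big(2(y_\ell-x_i)^\top\psi_\ell+\|\psi_\ell\|^2\big).
\end{equation}
By (\ref{eq:gibbs}) and (\ref{eq:F}), followed by Jensen's inequality,
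\begin{align}
F(Y+\Psi)-F(Y)&=-\frac1\beta\sum_i\rho(i)\log\sum_j\pi_Y(j|i)\,e^{-\beta h_{ij}}\label{eq:id}\\
&\le\sum_{i,j}\rho(i)\,\pi_Y(j|i)\,h_{ij}
=\sum_\ell\big(\nabla_\ell F^\top\psi_\ell+m_\ell\|\psi_\ell\|^2\big).\label{eq:jensen}
\end{align}
Taking $\psi_\ell=-\nabla_\ell F/(2\alpha_\ell)$ and using $m_\ell\le\alpha_\ell\le1$, we get
\[
F(Y)-F(Y^+)\ \ge\ \sum_\ell\frac{\|\nabla_\ell F\|^2}{4\alpha_\ell}\ \ge\ \frac14\|\nabla F(Y)\|^2 .
\]
Summing over $t$ and using the lower bound in (\ref{eq:F}) gives the inequality in Theorem~\ref{thm:main}. In particular, $\nabla F(Y(t))\to0$.

\subsection{The iterates have a single limit}

We first show that $F$ has only countably many stationary points. Let $\Bbbk$ be the countable field generated over $\mathbb{Q}$ by $\beta$, the $\rho(i)$, the $p(\ell|j,i)$ and the coordinates of the $x_i$. Given a stationary point $Y$, put $u_{ij}=-\beta d_{ij}(Y)$. By (\ref{eq:grad}) we have $y_\ell=\sum_i w_{i\ell}x_i/m_\ell$, and by (\ref{eq:gibbs}) the right side is a fixed rational function over $\Bbbk$ of the numbers $e^{u_{ij}}$. Thus $u$ determines $Y$. Moreover each $u_{ij}$, being a polynomial in $Y$ over $\Bbbk$, lies in the field that these exponentials generate over $\Bbbk$. Lemma~\ref{lem:count} leaves countably many choices for $u$, and hence for $Y$.

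Next, the right side of (\ref{eq:step}) is a convex combination, so $y_\ell(t)$ stays in the convex hull of $y_\ell(0),x_1,\dots,x_N$. The iterates therefore lie in a compact set. On this set the continuous positive functions $m_\ell$ have a common lower bound $c>0$, so
\[
\|Y(t+1)-Y(t)\|\le\frac{\|\nabla F(Y(t))\|}{2c}\longrightarrow0 .
\]
Fix one real coordinate of $Y(t)$. Its increments tend to zero, so every number between its lower and upper limits is its limit along some subsequence. Along a further subsequence $Y(t)$ converges, and the limit is stationary because $\nabla F(Y(t))\to0$. Every number in that interval is thus a coordinate of a stationary point. The interval is therefore countable, so it is a single point. Hence every coordinate converges, and the limit of $Y(t)$ is stationary. \qed

\section{Proof of the Counting Lemma}\label{app:count}

We use the Newton--Puiseux theorem \citep[Chapter~IV, \S3]{Walker}: \emph{if $L$ is an algebraically closed field of characteristic zero, then so is the field $\bigcup_{q\ge1}L((s^{1/q}))$ of formal Laurent series in fractional powers of $s$.}

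Applying it $r$ times, starting from $\mathbb{C}$, gives an algebraically closed field $\mathbb{L}_r$ whose elements are formal series $\sum_{\nu\in\mathbb{Q}^r}c_\nu s^\nu$, where $s^\nu=s_1^{\nu_1}\cdots s_r^{\nu_r}$. By induction on $r$, products are expanded term by term, with finitely many terms contributing to each coefficient. The termwise operator $\theta_b=s_b\,\partial/\partial s_b$, which multiplies $s^\nu$ by $\nu_b$, is a derivation of $\mathbb{L}_r$.

\medskip
\noindent\textbf{Reduction to a Jacobian.} Let $u$ be as in the lemma, and put $z_a=e^{u_a}$. After one of finitely many permutations of the indices, $z=(z_1,\dots,z_r)$ is a transcendence basis of $\Bbbk(z_1,\dots,z_n)$ over $\Bbbk$. All of $u_1,\dots,u_n$ are algebraic over the countable field $\Bbbk(z)$. It therefore suffices to show that $(u_1,\dots,u_r)$ has countably many possible values, and we may assume $r\ge1$.

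For $a\le r$, clear denominators in the minimal polynomial of $u_a$ over $\Bbbk(z)$. This gives a polynomial $Q_a$ over $\Bbbk$ in $r+1$ variables with
\[
Q_a(z,u_a)=0,\qquad \gamma_a:=(\partial_{r+1}Q_a)(z,u_a)\ne0 .
\]
So $\xi=(u_1,\dots,u_r)$ solves the real system
\[
Q_a(e^{\xi_1},\dots,e^{\xi_r},\xi_a)=0\qquad(1\le a\le r),
\]
whose Jacobian matrix at that solution is
\[
J_{ab}=z_b\,(\partial_bQ_a)(z,u_a)+\gamma_a\delta_{ab}.
\]
There are countably many such systems over $\Bbbk$. Each has countably many solutions with nonsingular Jacobian, since these are isolated by the inverse function theorem. It remains to show that $\det J\ne0$.

\medskip
\noindent\textbf{The constant term.} The entries of $J$ lie in $\Bbbk(z,u_1,\dots,u_r)$. The substitution $z_b\mapsto s_b$ embeds $\Bbbk(z)$ in $\mathbb{L}_r$, and it extends to this algebraic extension because $\mathbb{L}_r$ is algebraically closed. We may thus compute $\det J$ with each $u_a$ regarded as a series. Applying $\theta_b$ to $Q_a(s,u_a)=0$ gives $s_b(\partial_bQ_a)(s,u_a)=-\gamma_a\theta_bu_a$, so
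\[
\det J=\gamma_1\cdots\gamma_r\,\det(\delta_{ab}-\theta_bu_a).
\]
The last determinant equals $1$ plus a signed sum of the principal minors $\det(\theta_bu_a)_{a,b\in B}$ over nonempty $B\subseteq\{1,\dots,r\}$. Expand such a minor by linearity in its rows, choosing one monomial $s^{\nu(a)}$ from each $u_a$. Each resulting term is a constant multiple of
\[
\det\big(\nu(a)_b\big)_{a,b\in B}\ s^{\sum_{a\in B}\nu(a)} .
\]
If the exponent $\sum_{a\in B}\nu(a)$ is zero, then the rows of this matrix sum to zero and the term vanishes. Hence $\det(\delta_{ab}-\theta_bu_a)$ has constant term $1$, and $\det J\neq0$. \qed

\section{Phase Transitions and the Critical Parameter}\label{app:phase}

For a random variable $h$ on a fixed finite probability space, Taylor expansion at $h=0$ gives
\[
-\frac1\beta\log\mathbb{E}\,e^{-\beta h}=\mathbb{E}h-\frac\beta2\operatorname{Var}h+O(\max|h|^3).
\]
Apply this to each summand of (\ref{eq:id}), with $j\sim\pi_Y(\cdot|i)$. The means were summed in (\ref{eq:jensen}). For the variances, (\ref{eq:h}) gives $h_{ij}=2v_{ij}^\top\Psi+O(\|\Psi\|^2)$. Therefore
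\[
F(Y+\Psi)-F(Y)=\nabla F(Y)^\top\Psi+\Psi^\top\big(\hat P_Y-2\beta\Delta\big)\Psi+O(\|\Psi\|^3).
\]
The matrix $\hat P_Y-2\beta\Delta$ is congruent to $I-2\beta\hat P_Y^{-1/2}\Delta\hat P_Y^{-1/2}$, whose least eigenvalue is $1-2\beta\lambda$. Theorem~\ref{thm:phase} follows from the second-derivative test. \qed

\medskip
\noindent\textbf{Remark.} The expansion shows that $\nabla^2F=2(\hat P_Y-2\beta\Delta)$. The formula in \citet{SBS} omits the leading factor $2$. This does not affect $\beta_{\mathrm{cr}}$, but with the factor restored, their descent estimate requires the constant $2$ instead of $4$ in hypothesis (ii). By Theorem~\ref{thm:main}, their convergence statement is nevertheless true as written.

\end{document}
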